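\documentclass[conference,10pt]{IEEEtran}

\usepackage{framed}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}

\newcommand{\EX}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\pr}[1]{\mathbf{P}\left[ #1 \right]}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\AoI}{\text{AoI}}
\newcommand{\VarD}{\text{VarD}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Aave}{A^{\text{ave}}}

\begin{document}

\title{A Short Proof of the Age-Delay Variance Tradeoff,
and When the Mean Delay Tradeoff Holds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Talak and Modiano considered a single server with renewal arrivals, whose
designer picks a service time distribution of given mean and a scheduling
policy that cannot see service times. Their main theorem states that the
mean and the variance of packet delay both diverge as the average age of
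information nears its infimum. We replace the core of their proof with one
estimate of the area under the age curve and one use of the Cauchy--Schwarz
inequality. Their model does not say whether a preempted packet restarts
or resumes its service. If it restarts, with the same service time, we
prove the whole theorem. If it resumes, we prove the variance statement and
show that the mean delay statement is false. In both cases we obtain an
explicit rate for the variance. The results hold for any renewal process
with finite second moment, at any load below one.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A status update system should keep its destination well informed, and it
should also deliver its packets promptly. Age of information
(AoI)~\cite{kaul} measures the first goal and packet delay the second. The
two can conflict, because a packet that has been overtaken by a newer one
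no longer affects age but still counts towards delay.

Talak, Karaman, and Modiano~\cite{determinacy} computed the average age of
the preemptive last come first serve (LCFSp) and G/G/$\infty$ queues, and
showed that heavy tailed service drives it to its infimum. Talak and
Modiano~\cite[Theorem~2]{source} then stated a strong tradeoff: over all
service time distributions and scheduling policies for a single server,
delay and delay variance diverge as age approaches that infimum. Their
extended paper~\cite{journal} treats several servers, and confines the mean
delay statement to Poisson arrivals. More recent work has optimized
preemption rules for age~\cite{li,akar}.

The proofs in~\cite{source,journal} are the only ones we know of. Their
main step is to show that the service time $S$ must satisfy
$\EX{S^2}\to\infty$. In~\cite{source}, this takes a comparison with the
G/G/$\infty$ queue, the exact age formula for that queue, and two lemmas on
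limits of truncated moments. Mean delay is then read off the
Pollaczek--Khinchine formula. That formula concerns non-preemptive queues
with Poisson arrivals, whereas the model allows preemption and general
renewal arrivals.

In this paper, we prove the main step directly. Let $X$ be an
inter-generation time. The age curve shows that every policy exceeds the
minimum age by at least $\EX{\min\{S,X\}}$, a quantity that the appendix
of~\cite{source} reaches by way of the G/G/$\infty$ formula. The
Cauchy--Schwarz inequality turns this into an explicit lower bound on
$\EX{S^2}$. We need no second queue, no exact age formula, no limit lemmas,
and no continuity of the service time distribution.

The variance tradeoff follows from this bound. The mean delay tradeoff
depends on a detail that~\cite{source} leaves open. We prove it when
preempted packets restart their service. When they resume, we show that it
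is false, so that this half of the theorem has no proof under that reading.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:tradeoff}
proves the tradeoffs, Section~\ref{sec:no_tradeoff} gives the
counterexample, and Section~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}
We use the model of~\cite{source}. Packets are generated at times
$0=t_1\le t_2\le\cdots$, and the gaps $X_i=t_{i+1}-t_i$ are i.i.d.\ with
mean $1/\lambda$. Packet $i$ has service time $S_i\ge0$. The $S_i$ are
i.i.d., independent of the gaps, and have distribution $F_S$ with mean
$1/\mu$, where $\rho=\lambda/\mu<1$. We write $X$ and $S$ for independent
copies of $X_1$ and $S_1$. We assume $\EX{X^2}<\infty$, since otherwise the
proof of~\eqref{eq:lower} below shows that average age is always infinite.

One packet holds the server at a time, and only that packet can be
delivered. A policy $\pi_Q$ assigns the server on the basis of past
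generations, past deliveries, and independent randomness. It does not see
the $S_i$. It may idle or preempt, but may not drop packets. The LCFSp
policy always serves the undelivered packet of highest index generated so
far. We call a pair $(F_S,\pi_Q)$ a \emph{design}.

Given that each packet has a single service time, there are two standard
conventions for preemption:
\begin{itemize}
\item \emph{Restart} (preemptive-repeat-identical): packet $i$ is delivered
once it has held the server for time $S_i$ without interruption.
\item \emph{Resume}: packet $i$ is delivered once it has held the server
for time $S_i$ in total.
\end{itemize}
Non-preemptive policies are available under both. A statement that names
neither convention holds for both.

\subsection{Delay and Age of Information}
Let $t_i'\le\infty$ be the delivery time of packet $i$, and let
$D_i=t_i'-t_i$. With $I_N$ an independent uniform index in
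$\{1,\dots,N\}$, the delay and delay variance are
\begin{equation*}
D=\limsup_{N\to\infty}\EX{D_{I_N}},\qquad
\VarD=\limsup_{N\to\infty}\Var(D_{I_N}).
\end{equation*}
A variance is infinite whenever the second moment is. The inequality
\begin{equation}\label{eq:var}
\VarD\ge\Var(S)
\end{equation}
is noted in~\cite{source}, with no proof or formal definition of $\VarD$.
We prove it in the Appendix, for each packet separately.

The age $A(t)$ is $t$ minus the latest generation time among the packets
delivered by time $t$, with $A(t)=t$ before the first delivery. The average
age is
\begin{equation*}
\Aave=\limsup_{\tau\to\infty}\frac1\tau\,\EX{\int_0^\tau A(t)\,dt}.
\end{equation*}

\subsection{Age-Delay Tradeoff Problems}
Let $A_{\min}$ be the infimum of $\Aave$ over all designs. As
in~\cite{source}, this infimum carries no constraint on delay. The two
tradeoff curves are
\begin{align*}
T(\AoI)&=\inf\{D:\ \Aave\le\AoI\},\\
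V(\AoI)&=\inf\{\VarD:\ \Aave\le\AoI\},
\end{align*}
where the infima are again over designs. The strong tradeoffs
of~\cite[Theorem~2]{source} are the statements $T(\AoI)\to\infty$ and
$V(\AoI)\to\infty$ as $\AoI\downarrow A_{\min}$.

\section{Age-Delay Tradeoff}
\label{sec:tradeoff}
We begin by finding the minimum age, along with a bound on how far any
design is from it. The value of $A_{\min}$ is known~\cite{source}. We
include its achievability to keep the paper self-contained, using the
recursion and the Pareto example of~\cite{determinacy}.

\begin{framed}
\begin{lemma}\label{lem:age}
Every design satisfies
\begin{equation}\label{eq:lower}
\Aave\ge\tfrac\lambda2\EX{X^2}+\EX{\min\{S,X\}}.
\end{equation}
Moreover, $A_{\min}=\frac\lambda2\EX{X^2}$, and LCFSp designs approach this
value.
\end{lemma}
\end{framed}
\begin{IEEEproof}
\textbf{1. Lower bound:} Let $i\ge2$ and $t_i\le t<t_{i+1}$. Then
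$A(t)\ge t-t_i$. If also $t<t_i+S_i$, packet $i$ cannot have been
delivered, so $A(t)\ge t-t_i+X_{i-1}$. Hence
\begin{equation*}
\int_{t_i}^{t_{i+1}}A(t)\,dt\ \ge\
R_i:=\tfrac12X_i^2+X_{i-1}\min\{S_i,X_i\}.
\end{equation*}
The $R_i$ with even $i$ are i.i.d., as are those with odd $i$. By the
strong law, $\frac1n\sum_{i=2}^nR_i\to\EX{R_2}$ and $t_n/n\to1/\lambda$
almost surely. Thus
$\liminf_\tau\frac1\tau\int_0^\tau A(t)\,dt\ge\lambda\EX{R_2}$ almost
surely, and Fatou's lemma gives~\eqref{eq:lower}.

\textbf{2. Achievability:} Use LCFSp, and let $q=\pr{S<X}$, which is
positive as $\rho<1$. If $S_i<X_i$, packet $i$ is delivered at time
$t_i+S_i$. By induction, $A(t_i)\le B_i\le t_i$, where
\begin{equation*}
B_1=0,\qquad B_{i+1}=X_i+B_i\ind{S_i\ge X_i}.
\end{equation*}
The area under $A$ on $[t_i,t_{i+1})$ is then at most
$\frac12X_i^2+B_i\min\{S_i,X_i\}$.

Fix $\tau$, and put $u=\sum_i\pr{t_i\le\tau}$ and
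$b=\sum_i\EX{B_i\ind{t_i\le\tau}}\le\tau u$. The elementary renewal
theorem~\cite{ross} says that $u$ is finite and $u/\tau\to\lambda$. Since
$(X_i,S_i)$ is independent of $(t_i,B_i)$, the expected area on $[0,\tau]$
is at most $\frac u2\EX{X^2}+b\,\EX{\min\{S,X\}}$, and
\begin{equation*}
b\le\sum_i\EX{B_{i+1}\ind{t_i\le\tau}}=\frac u\lambda+(1-q)b.
\end{equation*}
So $b\le u/(\lambda q)$, and therefore
\begin{equation}\label{eq:upper}
\Aave\le\tfrac\lambda2\EX{X^2}+\EX{\min\{S,X\}}/q.
\end{equation}
Take $S=\frac{\alpha-1}{\mu\alpha}U^{-1/\alpha}$, with $\alpha>1$ and $U$
uniform on $(0,1)$. It has mean $1/\mu$, and tends to $0$ almost surely as
$\alpha\downarrow1$. By dominated convergence, $\EX{\min\{S,X\}}\to0$ and
$q\to\pr{X>0}>0$.
\end{IEEEproof}

We can now prove the tradeoffs.

\begin{framed}
\begin{theorem}\label{thm:main}
Let $\AoI=A_{\min}+\epsilon$, with $\epsilon>0$.
\begin{enumerate}
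\item Under restart or resume, every design with $\Aave\le\AoI$ has
\begin{equation}\label{eq:moment}
\EX{S^2}\ge\frac1{\lambda\mu^2\epsilon}-\frac{2A_{\min}}\mu.
\end{equation}
\item Under restart or resume,
\begin{equation*}
V(\AoI)\ge\frac1{\lambda\mu^2\epsilon}-\frac{2A_{\min}}\mu-\frac1{\mu^2}.
\end{equation*}
\item Under restart, $T(\AoI)=\infty$ whenever
$\AoI^2<A_{\min}^2+\frac1{2\mu^2}$.
\end{enumerate}
In particular, as $\AoI\downarrow A_{\min}$, we have $V(\AoI)\to\infty$
under both conventions, and $T(\AoI)\to\infty$ under restart.
\end{theorem}
\end{framed}
\begin{IEEEproof}
\textbf{1. Second moment:} We may assume $\EX{S^2}<\infty$. By
Lemma~\ref{lem:age}, $\EX{\min\{S,X\}}\le\epsilon$. Since
$SX\le\min\{S,X\}(S+X)$, we have
$SX\le\sqrt{\min\{S,X\}}\,\sqrt{SX(S+X)}$. The Cauchy--Schwarz inequality
and independence give
\begin{equation*}
\frac1{\lambda^2\mu^2}=\EX{SX}^2
\le\epsilon\left(\frac{\EX{S^2}}\lambda+\frac{\EX{X^2}}\mu\right).
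\end{equation*}
As $\EX{X^2}=2A_{\min}/\lambda$, this is~\eqref{eq:moment}.

\textbf{2. Age-delay variance tradeoff:} Combine~\eqref{eq:var}
with~\eqref{eq:moment}.

\textbf{3. Age-delay tradeoff under restart:} We claim that a design with
$D<\infty$ has
\begin{equation}\label{eq:triangles}
\Aave\ge\tfrac\lambda2\EX{S^2}.
\end{equation}
A delivered packet $i$ holds the server throughout $(t_i'-S_i,t_i')$. These
intervals are disjoint and contain no deliveries, so each contributes at
least $S_i^2/2$ to the area under $A$.

To count the intervals, fix $c>c'>1/\lambda$, and let $L_N$ be the number
of packets $i\le N$ with $t_i'>cN$. If $t_N\le c'N$, each such packet has
$D_i>(c-c')N$. By the law of large numbers and $D<\infty$,
\begin{equation*}
\EX{L_N}\le N\pr{t_N>c'N}+\frac{\EX{D_{I_N}}}{c-c'}=o(N).
\end{equation*}
For any $K>0$, the expected area on $[0,cN]$ is at least
$\frac N2\EX{\min\{S^2,K\}}-\frac K2\EX{L_N}$. Dividing by $cN$ gives
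$\Aave\ge\EX{\min\{S^2,K\}}/(2c)$. Letting $K\uparrow\infty$ and
$c\downarrow1/\lambda$ proves~\eqref{eq:triangles}.

If this design also has $\Aave\le\AoI$, then~\eqref{eq:moment}
and~\eqref{eq:triangles} give
$\AoI\ge\frac1{2\mu^2\epsilon}-\rho A_{\min}$. Since $\rho<1$,
\begin{equation*}
\AoI^2-A_{\min}^2=\epsilon\,(\AoI+A_{\min})\ge\frac1{2\mu^2}.
\end{equation*}
Below this threshold, then, every feasible design has $D=\infty$.
\end{IEEEproof}

The bound~\eqref{eq:moment} does all the work that~\cite{source} assigns to
the G/G/$\infty$ queue and the two appendix lemmas. Its leading term cannot
be improved when $X>0$ almost surely. Indeed, let $S=1/(\mu p)$ with
probability $p\in(0,1)$, and $S=0$ otherwise. By~\eqref{eq:upper}, LCFSp
meets the age constraint with $\epsilon=p/(\lambda(1-p))$, while
$\EX{S^2}=\frac1{\lambda\mu^2\epsilon}+\frac1{\mu^2}$.

Under restart the tradeoff is abrupt: all designs close enough to
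$A_{\min}$ have infinite delay. This agrees with the known fact that
$\rho<1$ does not determine stability for preemptive-repeat
queues~\cite{asmussen}. The proof can be summarized as follows:

\emph{Age is near its minimum only if almost all service times are tiny. A
fixed mean then forces a few enormous ones, which inflate the delay
variance. Under restart, delivering the enormous packets would itself spoil
the age.}

\section{No Strong Mean Delay Tradeoff under Resume}
\label{sec:no_tradeoff}
Under resume, a long packet can be served piecemeal, between newer packets.
The proof in~\cite{source} assumes that every policy has
$D=\frac{\lambda\EX{S^2}}{2(1-\rho)}+\EX{S}$, and~\cite[(15)]{journal} uses
the same expression for LCFSp. However, delay under LCFSp with resume is
distributed as a busy period. For Poisson arrivals its mean is
$1/(\mu-\lambda)$, whatever the shape of $F_S$~\cite{kleinrock}.

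The next result gives a bound that is uniform in $F_S$ for any renewal
process. It uses the classical random walk view of LCFSp (see,
e.g.,~\cite{shalmon}) and the truncation from the textbook proof of the
elementary renewal theorem~\cite{ross}. Recall Wald's identity~\cite{ross}:
a sum of i.i.d.\ integrable terms of mean $m$, up to a stopping time $\nu$
of finite mean, has expectation $m\EX{\nu}$.

\begin{framed}
\begin{theorem}\label{thm:resume}
Choose $c<\infty$ with $\EX{\min\{X,c\}}>1/\mu$, which is possible as
$\rho<1$. Under resume, for all $\AoI>A_{\min}$,
\begin{equation*}
T(\AoI)\le\frac{c}{\mu\EX{\min\{X,c\}}-1}.
\end{equation*}
Hence $T(\AoI)$ stays bounded as $\AoI\downarrow A_{\min}$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
By Lemma~\ref{lem:age}, some LCFSp design has $\Aave\le\AoI$. Under LCFSp a
packet is never delayed by earlier ones, so the $D_i$ are identically
distributed and $D=\EX{D_1}$.

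The random walk $W_n=\sum_{k=1}^n(\min\{X_k,c\}-S_k)$ has drift
$\delta=\EX{\min\{X,c\}}-1/\mu>0$. Let $\nu$ be the first $n$ with $W_n>0$.
No step exceeds $c$, so Wald's identity gives
\begin{equation*}
\delta\,\EX{\min\{\nu,n\}}=\EX{W_{\min\{\nu,n\}}}\le c
\end{equation*}
for all $n$. Therefore $\EX{\nu}\le c/\delta$.

Let $\sigma=S_1+\dots+S_\nu$. Since $W_\nu>0$, we have $\sigma<t_{\nu+1}$.
The packets generated before $t_{\nu+1}$ need at most $\sigma$ units of
service. While packet $1$ is present, the server neither idles nor loses
work, so $D_1\le\sigma$. Wald's identity now gives
$D\le\EX{\nu}/\mu\le c/(\mu\delta)$.
\end{IEEEproof}

For periodic generation, for example, $c=1/\lambda$ gives
$T(\AoI)\le1/(\mu-\lambda)$ for all $\AoI>A_{\min}$.

\section{Conclusion}
\label{sec:conclusion}
An area estimate and the Cauchy--Schwarz inequality show that bringing
average age within $\epsilon$ of its minimum forces a delay variance of
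order at least $1/\epsilon$, whether preempted packets restart or resume.
Under restart, mean delay is infinite near the minimum age, so the theorem
of Talak and Modiano holds in full. Under resume, LCFSp approaches the
minimum age with bounded mean delay, and only the variance half of the
theorem holds.

\begin{thebibliography}{10}

\bibitem{kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should
one update?,'' in {\em Proc. INFOCOM}, pp.~2731--2735, 2012.

\bibitem{determinacy}
R.~Talak, S.~Karaman, and E.~Modiano, ``Can determinacy minimize age of
information?,'' arXiv:1810.04371, 2018.

\bibitem{source}
R.~Talak and E.~Modiano, ``Age-delay tradeoffs in single server systems,''
arXiv:1901.04167, 2019.

\bibitem{journal}
R.~Talak and E.~Modiano, ``Age-delay tradeoffs in queueing systems,''
arXiv:1911.05601, 2019.

\bibitem{li}
A.~Li, Y.~\.{I}nce, and E.~Uysal, ``Taming the heavy tail: Age-optimal
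preemption,'' arXiv:2601.16624, 2026.

\bibitem{akar}
N.~Akar, M.~Moltafet, S.~Ulukus, M.~Codreanu, and R.~D. Yates, ``Squeezing
the most out of preemption for AoI minimization: Single-source case,''
arXiv:2607.19216, 2026.

\bibitem{ross}
S.~M. Ross, {\em Stochastic Processes}, 2nd ed., ch.~3. Wiley, 1996.

\bibitem{asmussen}
S.~Asmussen and P.~W. Glynn, ``On preemptive-repeat LIFO queues,''
{\em Queueing Systems}, vol.~87, pp.~1--22, 2017.

\bibitem{kleinrock}
L.~Kleinrock, {\em Queueing Systems, Volume II: Computer Applications}.
Wiley, 1976.

\bibitem{shalmon}
M.~Shalmon, ``Analysis of the GI/GI/1 queue and its variations via the LCFS
preemptive resume discipline and its random walk interpretation,''
{\em Probab. Eng. Inform. Sci.}, vol.~2, 1988.

\end{thebibliography}

\appendix

\subsection{Delay Variance and Service Time Variance}
The bound $D_i\ge S_i$ compares second moments, but not variances. To
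obtain~\eqref{eq:var}, we use the fact that the policy cannot see service
times.

\begin{framed}
\begin{lemma}\label{lem:var}
Under restart or resume, every design has $\Var(D_i)\ge\Var(S)$ for all
$i$. Consequently, \eqref{eq:var} holds.
\end{lemma}
\end{framed}
\begin{IEEEproof}
We may assume $\EX{D_i^2}<\infty$. Let $G$ collect all the randomness other
than $S_i$. Fix $G$, and run the system once with $S_i=s$ and once with
$S_i=s'>s$. The policy sees the same history in both runs until packet $i$
is delivered in the first. At that moment, the packet needs at least $s'-s$
more time in the second run.

Let $\tilde D_i$ be the delay when $S_i$ is replaced by an independent copy
$\tilde S_i$. We have just shown that
$|D_i-\tilde D_i|\ge|S_i-\tilde S_i|$. Given $G$, the two delays are
i.i.d., so
\begin{align*}
\Var(D_i)&\ge\EX{\Var(D_i\mid G)}=\tfrac12\EX{(D_i-\tilde D_i)^2}\\
&\ge\tfrac12\EX{(S_i-\tilde S_i)^2}=\Var(S).
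\end{align*}
Conditioning on $I_N$ gives
$\Var(D_{I_N})\ge\frac1N\sum_{i\le N}\Var(D_i)$, and~\eqref{eq:var}
follows.
\end{IEEEproof}

\end{document}
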